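# THE ASYMPTOTIC BEHAVIOR OF MONOTONE REGRESSION ESTIMATES OF INTERMEDIATE AND EXTREME PERCENTILES

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: Extreme Monotone Percentile Regression

AMS subject classification: Primary 62E20; Secondary 60F05, 62G32

Key words and phrases: Isotonic quantile regression, extreme percentiles, Chernoff-type distributions, Poisson limits.

**Abstract.** Wright found the limit law at a point of the monotone estimate of a $p$th percentile curve, with $p$ fixed. We let $p\le1/2$ depend on the sample size $r$. We consider locally regular designs and stochastically increasing families that satisfy a von Mises tail condition and a growth condition of order $\alpha$, uniform in $p$. In this setting Wright's conclusion holds if and only if $rp\min\{\ell(p),\ell(p)^{-2\alpha}\}\to\infty$, where $\ell(p)$ is the length scale on which the covariate changes a tail probability of size $p$. Under further convergence conditions on the tails and the design, we find the limit laws outside this range. They are functionals of a Poisson process or of a Wiener process on a bounded interval.

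## 1. INTRODUCTION.

A nondecreasing percentile curve can be estimated by a max-min of sample percentiles. This estimator is due to Robertson and Waltman (1968), and its consistency was studied by Cryer et al. (1972) and Casady and Cryer (1976). Wright (1984) showed that if the $p$th percentile curve grows like a power $\alpha$ at a point, then the normalized error there converges to the slope at zero of the greatest convex minorant of $W(s)+|s|^{\alpha+1}$, with $W$ a two-sided Wiener process. The same law had been found for least squares by Brunk (1970) when $\alpha=1$, and by Wright (1981) in general.

Further limit theorems for a fixed percentile or a fixed loss were given by Wang and Huang (2002), Abrevaya (2005) and Álvarez and Yohai (2012). Mösching and Dümbgen (2020) obtained error bounds that are uniform over ranges of percentiles. For least squares, Han and Kato (2022) bounded the distance to the limit law. Mallick, Sarkar and Kuchibhotla (2023) treated least squares for triangular arrays with general drifts, assuming that the error variance has a positive limit. That assumption fails for the indicator variables underlying a percentile estimate when $p\to0$.

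For an ordinary sample percentile, under a von Mises condition, the normal limit persists as long as $rp\to\infty$ (see Falk (1989)). Chernozhukov (2005) developed the corresponding theory for linear quantile regression, and Daouia, Gardes and Girard (2013) treated kernel estimates. For very small $p$ the monotone estimate is essentially the free disposal hull estimate of a frontier, whose extreme value limits were found by Park, Simar and Weiner (2000) and Daouia, Florens and Simar (2010). We know of no limit theory for the monotone estimate between this case and the case of fixed $p$.

This paper supplies such a theory. Theorem 1 extends Wright's theorem to varying $p$, under hypotheses that are weaker than his when $p$ is fixed. Theorem 2, the main result, gives a necessary and sufficient condition for his conclusion, for locally regular designs and stochastically increasing families with regularly varying tail and growth scales. The condition is often much stronger than $rp\to\infty$. With additive errors and a positive slope, it is $pr^{1/2}\to\infty$ for uniform errors and $pr^{1/3}\to\infty$ for Cauchy errors.

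The two examples fail for different reasons. With short tails, too few of the pooled observations fall below the percentile. With long tails, the pooled interval stops shrinking. Under additional convergence conditions on the tails and the design, Theorem 3 gives the limit laws in both situations and shows that no other normalization restores Wright's law.

## 2. ASYMPTOTIC DISTRIBUTION WITH A VARYING PERCENTILE.

Let $x_0$ be interior to an interval $I$. For each $r$ we observe independent variables $Y_{r1},\dots,Y_{rr}$ at nonrandom points $x_{r1}\le\dots\le x_{rr}$ of $I$, whose empirical distribution function is $F_r$. Let $p=p_r\in(0,1)$, and let $\theta_r$ be a nondecreasing function such that $\theta_r(x_{rk})$ is a $p$th quantile of $Y_{rk}$. The estimate is

$$\hat\theta_r=\max_{x_{ri}\le x_0}\ \min_{x_{rj}\ge x_0}Q_r([x_{ri},x_{rj}]).\tag{1}$$

Here $Q_r(B)$ is any sample $p$th quantile of the $n$ observations taken in $B$, that is, any value between the order statistics of ranks $\lceil np\rceil$ and $\lfloor np\rfloor+1$.

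Fix $\alpha,f>0$, and let $\beta=\beta_r$ and $\eta=\eta_r$ be positive. They will describe the growth of $\theta_r$ and the density at the percentile. Put $\sigma^2=p(1-p)$ and $A=\sigma^2/\eta$, and define

$$b=\Big\{\frac{(\alpha+1)^2\sigma^2}{fr\beta^2\eta^2}\Big\}^{1/(2\alpha+1)},\qquad m=frb\sigma^2,\qquad a=\frac{\beta b^\alpha}{\alpha+1}=\frac A{\sqrt m}.\tag{2}$$

One may think of $b$ as the length of the pooled interval. For small $p$, $m$ is then the expected number of pooled observations below the percentile. We write $\langle s\rangle=\operatorname{sgn}(s)|s|^\alpha$, and $c,C$ denote positive constants that may change from line to line.

On the regression function and the design we assume

$$\theta_r(x)-\theta_r(x_0)=\beta\langle x-x_0\rangle(1+o(1))\quad\text{as }x\to x_0,\ r\to\infty,\tag{3}$$

$$F_r(x_0+bs)-F_r(x_0)=fb\,(s+o(1))\quad\text{for each real }s.\tag{4}$$

For the errors, set $H_{rk}(z)=\sigma^{-2}[P\{Y_{rk}\le\theta_r(x_{rk})+Az\}-p]$. We assume that, for some $c_0>0$,

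$$\begin{aligned}&H_{rk}(z)=z(1+o(1))&&\text{as }z\to0,\ x_{rk}\to x_0,\ r\to\infty,\\&H_{rk}(z)/z\ge c_0&&\text{for }0<|z|\le c_0\text{ and all }r,k.\end{aligned}\tag{5}$$

Let $D$ be the left slope at zero of the greatest convex minorant of $W(s)+|s|^{\alpha+1}$.

**THEOREM 1.** Suppose that (3), (4) and (5) hold, that $b\to0$, and that $m\to\infty$. Then

$$T_r=\frac{\hat\theta_r-\theta_r(x_0)}a=\Big\{\frac{\alpha+1}\beta\Big(\frac{rf\eta^2}{p(1-p)}\Big)^\alpha\Big\}^{1/(2\alpha+1)}(\hat\theta_r-\theta_r(x_0))\ \xrightarrow{d}\ D.\tag{6}$$

When $p,\beta,\eta$ are fixed, the conditions on $b$ and $m$ are automatic, and Wright's hypotheses imply (3)–(5).

*Proof.* We use a form of Groeneboom's (1985) switching relation. The passage from monotone percentiles to indicator variables is also used by Mösching and Dümbgen (2020).

Given a threshold $y$, call an observation *low* if $Y_{rk}\le y$. Put $\pi_k=P\{Y_{rk}\le y\}$ and $\xi_k=p-1\{Y_{rk}\le y\}$. Define $S$ on the real line by $S(x_0)=0$ and

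$$S(x')-S(x)=\sum_{x<x_{rk}\le x'}\xi_k\qquad(x<x').$$

The variables $M_r^-=-\min_{x\le x_0}S(x)$ and $M_r^+=-\min_{x\ge x_0}S(x)$ are nonnegative and independent.

**Lemma 1.** Suppose there are observation points on both sides of $x_0$. If $M_r^->M_r^+$, then $\hat\theta_r>y$. If $M_r^-<M_r^+$, then $\hat\theta_r\le y$.

*Proof.* A positive sum of the $\xi_k$ over $B$ forces $Q_r(B)>y$, and a negative sum forces $Q_r(B)\le y$. The sum over $[x_{ri},x_{rj}]$ is $S(x_{rj})-S(x_{ri}-)$. In the first case some $x_{ri}\le x_0$ has $S(x_{ri}-)=-M_r^-$, so the sum is positive for every $x_{rj}\ge x_0$. In the second case some $x_{rj}>x_0$ has $S(x_{rj})=-M_r^+$, so the sum is negative for every $x_{ri}\le x_0$. ∎

**Lemma 2.** Let $0<\varepsilon\le1$ and $z>0$, and take any of the $\xi_k$ in a fixed order. If they all have $\pi_k\le p-\varepsilon\sigma^2$, the probability that some partial sum is at most $-z$ does not exceed $e^{-\varepsilon z/2}$. If they all have $\pi_k\ge p+\varepsilon\sigma^2$, the same bound holds for the probability that some partial sum is at least $z$.

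*Proof.* The expectation $Ee^{-\varepsilon\xi_k/2}$ increases with $\pi_k$. At $\pi_k=p-\varepsilon\sigma^2$, the variable $\xi_k$ has mean $\varepsilon\sigma^2$ and variance at most $2\sigma^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the expectation is at most $\exp(-\varepsilon^2\sigma^2/2+\varepsilon^2\sigma^2/2)=1$. The maximal inequality for nonnegative supermartingales gives the first assertion. The second is symmetric. ∎

For the limit process put $X_t(s)=W(s)+|s|^{\alpha+1}-ts$ and $M^\pm=-\min_{\pm s\ge0}X_t(s)$.

**Lemma 3.** For each $t$, $\{D>t\}=\{M^->M^+\}$ and $P\{M^-=M^+\}=0$. The law of $D$ is continuous and symmetric, and for large $t$

$$\exp(-Ct^{2+1/\alpha})\le P\{D>t\}\le\exp(-ct^{2+1/\alpha}).\tag{7}$$

(Continuity and symmetry are known; see Mallick et al. (2023). For $\alpha=1$, Groeneboom (1989) gives the exact tail.)

*Proof.* The left slope at zero exceeds $t$ exactly when all minimizers of $X_t$ are negative. This is the first assertion.

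By the Cameron–Martin theorem, the minimum of $X_t$ on $[0,K]$ has a continuous law. Almost surely $-M^+$ equals this minimum for some integer $K$, so $M^+$ has a continuous law. Independence then excludes ties. Since $M^\pm$ are continuous in $t$, the event $D=t$ forces a tie, so $D$ has no atoms. Symmetry follows by reflecting $W$ in time.

For the upper bound let $L=(t/2)^{1/\alpha}$. Then $M^+\ge tL/4$ unless $W(L)>tL/4$. Comparison with a linear drift gives $P\{M^->z\}\le e^{-2tz}$. Hence $P\{D>t\}\le2\exp(-t^2L/32)$.

For the lower bound let $E$ be the set of paths $\omega$ for which

$$\min_{-1\le s\le0}\{\omega(s)+|s|^{\alpha+1}\}<\inf_{s\ge0}\{\omega(s)+s^{\alpha+1}/2\}.$$

Then $P\{W\in E\}>0$. Take $L=(2t)^{1/\alpha}\ge1$ and $g(s)=t\max\{-L,\min(s,L)\}$. If $W-g\in E$, then $M^->M^+$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $P\{W-g\in E\}\ge P\{W\in E\}^2\exp(-2t^2L)$. ∎

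We return to the theorem. Fix $t$, take $y=\theta_r(x_0)+at$, and put

$$s_k=(x_{rk}-x_0)/b,\qquad d_k=\sqrt m\,(p-\pi_k)/\sigma^2.$$

Then $d_k=-\sqrt m\,H_{rk}(z_k)$, where $z_k=m^{-1/2}\{t-(\theta_r(x_{rk})-\theta_r(x_0))/a\}$. By (3) and (5), for every $K$,

$$d_k=(\alpha+1)\langle s_k\rangle-t+o(1)\quad\text{uniformly for }|s_k|\le K.\tag{8}$$

Choose $K_0$ with $(\alpha+1)K_0^\alpha>|t|+2$. For large $r$, monotonicity of $\theta_r$ gives $\operatorname{sgn}(s_k)z_k\le-m^{-1/2}$ whenever $|s_k|\ge K_0$. Since $H_{rk}$ is nondecreasing, (5) yields

$$\operatorname{sgn}(s_k)\,d_k\ge c\quad\text{for }|s_k|\ge K_0\text{ and large }r.\tag{9}$$

The rest of the proof uses only (4), (8), (9) and $m\to\infty$.

Let $X^{(r)}(s)=m^{-1/2}S(x_0+bs)$. By (4), the measure with mass $\sigma^2/m$ at each $s_k$ converges to Lebesgue measure on bounded intervals. By (8), the mean of $X^{(r)}(s)$ therefore tends to $|s|^{\alpha+1}-ts$ and its variance tends to $|s|$, locally uniformly. The summands are independent and bounded by $m^{-1/2}$. The Lindeberg form of Donsker's theorem shows that $X^{(r)}$ converges weakly to $X_t$, uniformly on bounded intervals.

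For $K\ge K_0$, $z>0$ and large $r$, (9) and Lemma 2 give

$$P\Big\{\inf_{s\ge K}X^{(r)}(s)<0\Big\}\le P\{X^{(r)}(K)\le z\}+e^{-cz/2}.\tag{10}$$

The bound tends to zero as $r$, then $K$, then $z$ tend to infinity. The same argument applies on the left. Thus $m^{-1/2}(M_r^-,M_r^+)$ converges in law to $(M^-,M^+)$. Lemmas 1 and 3 now give $P\{T_r>t\}\to P\{D>t\}$. ∎

Wright takes the order statistic of rank $\lfloor np\rfloor$. For any rank within one of $np$, Lemma 1 holds with its first hypothesis changed to $M_r^->M_r^++2$. This margin disappears on division by $\sqrt m$, so Theorem 1 covers his convention as well. From now on we use the convention following (1).

## 3. A NECESSARY AND SUFFICIENT CONDITION.

Let $I$ be compact, and let $Y_{rk}$ have distribution function $G_{x_{rk}}$, where $G_x(y)$ is nonincreasing in $x$. We consider $0<p\le1/2$. Upper percentiles are handled by changing the signs of $x$ and $Y$. This exchanges max and min in (1), and the proof of Lemma 1 applies to either order.

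Suppose that the quantile function $q$ of $G_{x_0}$ has a positive continuous derivative on $(0,1)$. Put $\eta=1/q'(p)$, so that $A=A(p)=p(1-p)q'(p)$. We impose the von Mises condition that, for some real $\rho$,

$$A(up)/A(p)\to u^\rho\quad\text{as }p\to0,\text{ for each }u>0.\tag{11}$$

The effect of the covariate is described by $R(x,p)=G_x(q(p))$. We assume that there is a positive continuous function $\ell$ on $(0,1)$, regularly varying at zero, such that, with $w=\min(1,\ell)$,

$$\frac{p-R(x,p)}{p(1-p)}=\Big\langle\frac{x-x_0}{\ell(p)}\Big\rangle(1+o(1))\quad\text{as }\frac{x-x_0}{w(p)}\to0,\text{ uniformly in }0<p\le\tfrac34.\tag{12}$$

Inverting (12) shows that the $p$th percentile curve has value $q(p)$ at $x_0$ and growth coefficient $\beta=A(p)\ell(p)^{-\alpha}$ there. We use these values in (2) and (6). The design is assumed to satisfy

$$\frac{F_r(x)-F_r(x_0)}{x-x_0}\to f\quad\text{as }x\to x_0\text{ and }r|x-x_0|\to\infty.\tag{13}$$

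For instance, (13) holds if $x_{rk}=F^{-1}(k/r)$ and $F'(x_0)=f$.

**THEOREM 2.** Suppose that (11), (12) and (13) hold, and let $p=p_r$ be any sequence in $(0,1/2]$. Then (6) holds if and only if

$$rp\,\min\{\ell(p),\ \ell(p)^{-2\alpha}\}\to\infty.\tag{14}$$

*Proof.* We use two facts about a function $g$ that is regularly varying at zero with index $\gamma$ (Bingham, Goldie and Teugels (1987), Theorems 1.5.2 and 1.5.6). First, $g(up)/g(p)\to u^\gamma$ locally uniformly in $u>0$. Second, for each $\varepsilon>0$, Potter's bound $g(v)/g(p)\le2(v/p)^{\gamma-\varepsilon}$ holds for $v\le p$ and $p$ small.

The first fact and continuity give, uniformly in $p\le3/4$,

$$q(v)-q(p)\sim A(p)(v-p)/\sigma^2\quad\text{and}\quad\ell(v)\sim\ell(p)\qquad\text{as }v/p\to1.\tag{15}$$

Integrating $q'$ also gives, as $p\to0$,

$$\frac{q(up)-q(p)}{A(p)}\to h(u)=\frac{u^\rho-1}\rho,\tag{16}$$

where $h(u)=\log u$ if $\rho=0$. From (2),

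$$b^{2\alpha+1}=\frac{(\alpha+1)^2\ell^{2\alpha}}{fr\sigma^2},\qquad m^{2\alpha+1}=(\alpha+1)^2(fr\sigma^2\ell)^{2\alpha},\qquad\Big(\frac b\ell\Big)^\alpha=\frac{\alpha+1}{\sqrt m}.\tag{17}$$

Thus (14) says exactly that $b\to0$ and $m\to\infty$.

*Sufficiency.* Under (14) we have $rb\to\infty$, so (13) gives (4). By (15), $q(p)+at=q(v)$ with $v=p+\sigma^2(t+o(1))/\sqrt m$. By (17), $b/w(v)\to0$. Hence (12), applied at level $v$, gives

$$\sqrt m\,\{p-R(x_0+bs,v)\}/\sigma^2\to(\alpha+1)\langle s\rangle-t$$

locally uniformly in $s$. This proves (8). The left side is nondecreasing in $s$, so (9) holds too. The proof of Theorem 1 now yields (6).

*Necessity.* We first prove three estimates. By (12) and (13), we can fix $\delta>0$, with $[x_0-\delta,x_0+\delta]\subset I$, such that

$$|R(x,v)-v|\le2v\,|x-x_0|^\alpha\ell(v)^{-\alpha}\le v/2\quad\text{if }|x-x_0|\le\delta w(v),\ v\le\tfrac34,\tag{18}$$

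$$\frac f2\le\frac{F_r(x)-F_r(x_0)}{x-x_0}\le2f\quad\text{if }\frac1{\delta r}\le|x-x_0|\le\delta.\tag{19}$$

At the threshold $y=q(v)$, monotonicity gives $\pi_k\le v$ to the right of $x_0$ and $\pi_k\ge v$ to the left.

The first estimate is that, for any sequence $v=v_r\to0$,

$$P\{\hat\theta_r\le q(v)\}\le\min\{v/p,\ 1-(1-v)^r\}+o(1).\tag{20}$$

To prove it, let $x'$ be the last observation point not exceeding $x_0$. By (19), $x'\to x_0$, and a bounded number of observations are taken at $x'$. For each small $\varepsilon>0$ we eventually have $R(x',v)\le R(x',\varepsilon)\le2\varepsilon$. So with probability tending to one none of these observations is low, and

$$P\{M_r^->0\}\to1.\tag{21}$$

If $M_r^+>0$, then for some $n$ the proportion of low observations among the first $n$ to the right of $x_0$ exceeds $p$. The low indicators there are dominated by independent Bernoulli$(v)$ variables, whose averages form a reverse martingale. Hence $P\{M_r^+>0\}\le v/p$. The same event requires at least one low observation on the right, so its probability is also at most $1-(1-v)^r$. Lemma 1 gives (20).

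The second estimate is that, if $p\to0$ and $\liminf rp\,w(p)>0$, then

$$\limsup_rP\{\hat\theta_r>q(up)\}\le2e^{-cu}\quad\text{for all }u\ge8.\tag{22}$$

The function $w$ is regularly varying with a nonnegative index, so $w(up)\ge w(p)/2$ eventually. Let $n$ be the number of observations in $(x_0,x_0+\delta w(p)/2]$. By (19), $np\ge c_1$ for some $c_1>0$ not depending on $u$. By (18), each of these observations is low with probability at least $up/2$.

By Chernoff's bound, at least $nup/4$ of them are low, except with probability at most $e^{-c_1u/16}$. In that case $M_r^+\ge nup/4-np\ge c_1u/8$. On the left $\pi_k\ge up\ge p+\sigma^2$, so Lemma 2 gives $P\{M_r^-\ge c_1u/8\}\le e^{-c_1u/16}$. Lemma 1 gives (22).

For the third estimate put $N=\sigma\sqrt r$. If $N\to\infty$ and $\liminf b>0$, then

$$\liminf_rP\{\hat\theta_r>q(p+\tau\sigma^2/N)\}\ge e^{-C\tau^2}\quad\text{for all }\tau\ge1.\tag{23}$$

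Take $v=p+\tau\sigma^2/N$. To the right of $x_0$ the mean of $S$ is at least $-\tau N$, and its variance is at most $rv\le3N^2$ for large $r$. Kolmogorov's inequality gives $P\{M_r^+\le(\tau+3)N\}\ge2/3$.

By (15) and (17), $\ell(v)^\alpha\ge cN$. Thus $w(v)=1$ eventually, and (18) gives $|\pi_k-p|\le C\tau\sigma^2/N$ on $(x_0-\delta,x_0]$. It follows that $-S(x_0-\delta)/N$ has mean at least $-C\tau$. By (19) its variance is bounded below, and its summands are bounded by $1/N$. The central limit theorem gives

$$\liminf_r P\{M_r^->(\tau+3)N\}\ge e^{-C\tau^2}.$$

Independence and Lemma 1 prove (23).

Now suppose that (6) holds and (14) fails. Pass to a subsequence on which the left side of (14) is bounded and $rp$, $m$ and $b$ have limits in $[0,\infty]$. On this subsequence $p\to0$. There are three cases.

*Case 1: $m\to0$.* By (16), $(q(up)-q(p))/a\to0$ for each $u>0$. Then (20) gives $P\{D\le-1\}\le u$ for every $u>0$, contrary to Lemma 3.

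*Case 2: $m\to m_0\in(0,\infty)$.* If $rp\to0$, then (20) with $v=p$ gives $P\{D\le0\}=0$, which is false. Otherwise (17) shows that $\liminf rp\,w(p)>0$. Then (16), (20) and (22) give

$$P\{D\le\sqrt{m_0}\,h(u)\}\le u\quad(u>0),\qquad P\{D>\sqrt{m_0}\,h(u)\}\le2e^{-cu}\quad(u\ge8).$$

If $\rho>0$, then $h\ge-1/\rho$, and the first inequality makes $D$ bounded below. If $\rho\le0$, then $h(u)\le\log u$, and the second gives $P\{D>\sqrt{m_0}\log u\}\le2e^{-cu}$. Both conclusions contradict Lemma 3.

*Case 3: $m\to\infty$.* Here $\lim b>0$. If $rp$ is bounded, (20) shows that $P\{\hat\theta_r>q(2p)\}$ stays away from zero. Since $(q(2p)-q(p))/a\to\infty$, the sequence $T_r$ is then not tight. If $rp\to\infty$, then by (15)

$$\{q(p+\tau\sigma^2/N)-q(p)\}/a\sim\tau\sqrt{fb}.$$

So (23) gives $P\{D>c\tau\}\ge e^{-C\tau^2}$ for all $\tau\ge1$. This contradicts the upper bound in (7). ∎

Because the sequence $p_r$ is arbitrary and $D$ has a continuous law, the theorem has a uniform version. The Kolmogorov distance between the laws of $T_r$ and $D$ tends to zero uniformly over $p$ in sets $\mathcal P_r\subset(0,1/2]$ if and only if (14) holds uniformly over $\mathcal P_r$.

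For examples, let $\mu$ be nondecreasing on $I$, with $\mu(x)=\beta_0\langle x-x_0\rangle(1+o(1))$ for some $\beta_0>0$, and let $G$ satisfy (11). Consider the additive model $G_x(y)=G(y-\mu(x))$. Inverting (15) gives $G(q(p)+Az)-p\sim\sigma^2z$ as $z\to0$, uniformly in $p\le3/4$. Taking $z=-\mu(x)/A$ proves (12) with $\ell=(A/\beta_0)^{1/\alpha}$. Condition (14) takes the following forms.

| Errors | Order of $A(p)$ | (6) holds if and only if |
|---|---|---|
| uniform or exponential | $p$ | $p\,r^{\alpha/(\alpha+1)}\to\infty$ |
| normal | $(\log(1/p))^{-1/2}$ | $pr/(\log r)^{1/(2\alpha)}\to\infty$ |
| logistic or Laplace | $1$ | $pr\to\infty$ |
| Student $t_\nu$ | $p^{-1/\nu}$ | $p\,r^{\nu/(\nu+2)}\to\infty$ |

The tail index may also depend on the covariate. If $G_x=G^{1+\mu(x)}$ with $\mu>-1$, then $R(x,p)=p^{1+\mu(x)}$, and (12) holds with $\ell^\alpha=(1-p)/(\beta_0\log(1/p))$. Here (14) becomes $pr/(\log r)^{1/\alpha}\to\infty$.

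## 4. ASYMPTOTIC DISTRIBUTIONS AT THE REMAINING PERCENTILES.

When (14) fails, the estimate depends on values of $R$ that (12) does not describe. We assume that one of the following holds as $p\to0$.

- **(T0)** $\ell(p)\to0$, and $R(x_0+\ell(p)s,p)/p\to\phi(s)$ for each real $s$, where $\phi$ is finite and continuous and $\phi(-\infty)=\infty$. For small $p$ the ratio is at most $Cs^{-2}$ whenever $s\ge1$ and $x_0+\ell(p)s\in I$.
- **(T1)** $\ell(p)$ has a finite positive limit, and $R(x,p)/p\to\phi(x)<\infty$ for each $x\in I$.
- **(T∞)** $\ell(p)\to\infty$, and $\psi_p(x)=\ell(p)^\alpha\{1-R(x,p)/p\}$ has a finite limit $\psi(x)$ for each $x\in I$. In this case set $\phi\equiv1$.

In the last two cases we also assume that $F_r$ converges to a continuous distribution function $F$. By (19), $0<F(x_0)<1$.

The additive model satisfies one of the three conditions whenever $A(p)$ has a limit in $[0,\infty]$, which is automatic unless $\rho=0$. To check this, note that for $\rho\ge0$ inversion of (16) gives

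$$G(q(p)+Az)/p\to(1+\rho z)_+^{1/\rho}$$

locally uniformly, the limit being $e^z$ if $\rho=0$.

If $A\to0$, this gives the limit in (T0), with $\phi(s)=(1-\rho\langle s\rangle)_+^{1/\rho}$. Potter's bound gives $q(p)-q(up)\le CA(p)u^{-\alpha/2}$ for $u\le1$, and hence $G(q(p)-Az)\le Cpz^{-2/\alpha}$ for $z>0$. Since $\mu(x)\ge c(x-x_0)^\alpha$ to the right of $x_0$, the bound in (T0) follows. If $A\to A_0\in(0,\infty)$, then (T1) holds with $\phi=e^{-\mu/A_0}$. If $A\to\infty$, then (15) gives (T∞) with $\psi=\mu/\beta_0$.

We now define a critical level $p^*=p_r^*$, an interval $J$, and intensities $\phi_u$ on $J$ for $u>0$. Under (T0), let $\gamma\ge0$ be the index of $\ell$. Take $p^*$ to be the smallest root of $frp^*\ell(p^*)=1$, and set

$$J=\mathbb R,\qquad\phi_u(s)=u\,\phi(su^{-\gamma}).$$

Under (T1) or (T∞), take $p^*=1/r$ and set

$$J=[-F(x_0),1-F(x_0)],\qquad\phi_u(s)=u\,\phi(F^{-1}(F(x_0)+s)).$$

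Let $\Pi$ be a Poisson process on $J$ with intensity $\phi_u$. For $\lambda>0$ define

$$\Psi_\lambda(u)=P\Big\{\sup_{s\in J,\,s\le0}\big(\lambda|s|-\Pi(s,0]\big)>\sup_{s\in J,\,s\ge0}\big(\Pi(0,s]-\lambda s\big)\Big\},\tag{24}$$

and let $\Psi_0(u)=\exp\{-\int_{J\cap(0,\infty)}\phi_u(s)\,ds\}$.

**THEOREM 3.** Suppose that the hypotheses of Theorem 2 and the assumptions of this section hold.

(a) Under (T∞), suppose that $rp\to\infty$ and $rp\,\ell(p)^{-2\alpha}\to\kappa^2$, with $0\le\kappa<\infty$. Then $\eta\sqrt r\,(\hat\theta_r-q(p))/\sigma$ converges in distribution to the left slope at $F(x_0)$ of the greatest convex minorant on $[0,1]$ of

$$W(s)+\kappa\int_0^s\psi(F^{-1}(z))\,dz.$$

(b) Suppose that $p/p^*\to\lambda\in[0,\infty)$. Then $P\{\hat\theta_r>q(up^*)\}\to\Psi_\lambda(u)$ for each $u>0$, and

$$\frac{\hat\theta_r-q(p^*)}{A(p^*)}\ \xrightarrow{d}\ h(U_\lambda).$$

Here $U_\lambda$ is a nondegenerate random variable in $(0,\infty)$ with $P\{U_\lambda>u\}=\Psi_\lambda(u)$ at continuity points.

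(c) Every sequence $p_r$ in $(0,1/2]$ that violates (14) has a subsequence to which (a) or (b) applies. For such a sequence, no centering and scaling of $\hat\theta_r$ by constants gives convergence to $D$.

*Proof.* We shall use the following observation. Suppose that monotone functions converge pointwise to a finite limit on a compact interval, and that finite measures on the interval converge weakly to a measure without atoms. Then the indefinite integrals converge uniformly. This follows by bounding the functions above and below by step functions.

*Part (a).* Here $p\to0$ and $N=\sigma\sqrt r\to\infty$. Take $y=q(v)$ with $v=p+t\sigma^2/N$. Then

$$p-\pi_k=\frac{\sigma^2}N\{\kappa_r\psi_v(x_{rk})-t\},\qquad\kappa_r=\frac{Nv}{\sigma^2\ell(v)^\alpha}\to\kappa.$$

The functions $\psi_v$ are monotone and, for large $r$, uniformly bounded. So the mean of $S(x)/N$ tends uniformly to $\int_{x_0}^x(\kappa\psi-t)\,dF$, and its variance tends uniformly to $|F(x)-F(x_0)|$. By Donsker's theorem, $S/N$ converges weakly in the uniform norm to

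$$W(F(x))-W(F(x_0))+\int_{x_0}^x(\kappa\psi-t)\,dF.$$

Change the variable to $s=F(x)$. As in Lemma 3, the two one-sided minima are almost surely different, and the left one is smaller exactly when the slope in (a) exceeds $t$. By (15), $\eta\sqrt r\,(q(v)-q(p))/\sigma\to t$. Lemma 1 proves (a).

*Part (b).* Take $y=q(up^*)$, and first assume (T0). Put $s_k=(x_{rk}-x_0)/\ell(p^*)$. Since $r\ell(p^*)=1/(fp^*)\to\infty$, (13) shows that the measure with mass $p^*$ at each $s_k$ converges to Lebesgue measure on bounded intervals. By (T0) and the regular variation of $\ell$, we have $\pi_k/p^*=\phi_u(s_k)+o(1)$ uniformly on such intervals.

The Poisson limit theorem for independent indicators now shows that the points $s_k$ of the low observations converge in law to $\Pi$. Also, $p$ times the number of $s_k$ between $0$ and $s$ tends to $\lambda|s|$, locally uniformly. Put

$$X(s)=\lambda s-\Pi(0,s]\quad(s\ge0),\qquad X(s)=\Pi(s,0]-\lambda|s|\quad(s<0).$$

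On $[0,K]$ and on $[-K,0]$, the infimum and the endpoint value of $S(x_0+\ell(p^*)s)$ converge jointly in law to those of $X$. Indeed, each is determined continuously by the drift and the locations of finitely many points.

Suppose that $\lambda>0$. Since $\phi_u(\infty)=0$ and $\phi_u(-\infty)=\infty$, we have $X(s)\to\infty$ almost surely as $|s|\to\infty$. By monotonicity there is a $K_0$ such that, for large $r$, $\pi_k\le p/2$ when $s_k\ge K_0$ and $\pi_k\ge2p$ when $s_k\le-K_0$. Lemma 2 then gives the analogue of (10) on both sides. Hence $(M_r^-,M_r^+)$ converges in law to the pair of suprema in (24).

These suprema are independent, and the left one is positive almost surely. When the right one is positive, it equals $j-\lambda\tau_j$ for some $j$, where $\tau_j$ is the $j$th positive point of $\Pi$. It therefore has no atom except at zero. So ties have probability zero, and Lemma 1 gives the limit $\Psi_\lambda(u)$.

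Suppose instead that $\lambda=0$. The argument on the left still applies and gives $M_r^-\to0$ in probability. By (21), $M_r^->0$ with probability tending to one. If there is no low observation on the right, then $M_r^+=0$. If there is one with $0<s_k\le K$, then $M_r^+\ge1-o(1)$.

It remains to control low observations beyond $K$. By (19), the number of $s_k$ in $(0,s]$ is at most $Cs/p^*$ for all $s\ge1$. For large $K$, (T0) gives $\pi_k\le Cp^*s_k^{-2}$ when $s_k>K$, with $C$ depending on $u$. Summing over dyadic intervals gives $\sum_{s_k>K}\pi_k\le C/K$. Letting $r$ and then $K$ tend to infinity, we obtain from Lemma 1

$$P\{\hat\theta_r>y\}\to P\{\Pi(0,\infty)=0\}=\Psi_0(u).$$

Under (T1) or (T∞) no truncation is needed. We have $rR(x,u/r)\to u\phi(x)$. By the opening observation, the locations of the low observations converge in law to a Poisson process on $I$ with mean measure $u\phi\,dF$. The drift $rp\{F_r(x)-F_r(x_0)\}$ tends uniformly to $\lambda\{F(x)-F(x_0)\}$. After the substitution $s=F(x)-F(x_0)$, the preceding arguments give the limit $\Psi_\lambda(u)$, both for $\lambda>0$ and for $\lambda=0$.

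We next check that the limit law is proper and nondegenerate. In all cases $\phi_u$ has a finite positive integral over $J\cap(0,\infty)$, positivity following from (18). Thus

$$\Psi_0(u)=e^{-Cu^{1+\gamma}}\ \text{ under (T0)},\qquad\Psi_0(u)=e^{-Cu}\ \text{ otherwise}.$$

For $\lambda>0$ we have $\liminf rp\,w(p)>0$. Then (20) gives $1-\Psi_\lambda(u)\le u/\lambda$, and (22) gives

$$\Psi_\lambda(u)\le2e^{-cu}\quad\text{for large }u.\tag{25}$$

The formulas above show that (25) also holds for $\lambda=0$. Hence $U_\lambda$ takes its values in $(0,\infty)$.

For $\lambda>0$, the right supremum in (24) is zero with positive probability and has unbounded support. The left one is finite and positive. So $0<\Psi_\lambda(u)<1$ for every $u$, as is also true for $\lambda=0$. Thus $U_\lambda$ is nondegenerate, and (16) completes the proof of (b).

*Part (c).* Take a subsequence on which the left side of (14) is bounded, so that $p\to0$. Under (T0), $rp\,\ell(p)$ is bounded. Since $v\ell(v)$ has positive index, Potter's bound shows that $p/p^*$ is bounded. Under (T1), $rp$ is bounded. Under (T∞), $rp\,\ell(p)^{-2\alpha}$ is bounded, and we may assume that $rp$ has a limit in $[0,\infty]$. In each case a further subsequence falls under (a) or (b), whose proofs apply along subsequences. Let $V$ be the resulting limit.

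In case (a), $\liminf b>0$ by (17). Hence (23) gives $P\{V\ge\tau\}\ge e^{-C\tau^2}$ for all $\tau\ge1$, and in particular $V$ is nondegenerate. In case (b), $V=h(U_\lambda)$ is nondegenerate. It is bounded on one side if $\rho\ne0$. If $\rho=0$, (25) gives $P\{V>t\}\le2\exp(-ce^t)$ for large $t$.

By Lemma 3, none of these laws is an affine image of the law of $D$. The convergence of types theorem finishes the proof. ∎

For $\lambda=0$, part (b) gives the kind of extreme value law known for frontier estimates. In the additive model with $\rho>0$ it is a Weibull law with shape $1/\rho+1/\alpha$. Poisson limits of a different kind occur for monotone density estimates at the end of the support; see Balabdaoui et al. (2011).

The results above concern one percentile for each sample size. We have not determined whether a single Gaussian field can approximate the estimates simultaneously over the whole range (14). Such an approximation would be a natural step toward confidence bands for the conditional quantile function.
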